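\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear,round]{natbib}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\begin{center}
{\large\bf Can Truncation Hurt?\\ Sharp Tail Comparisons for High Dimensional Mean Vectors}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lou and Wu calibrate a truncated sample mean vector by cutoffs computed with less truncation, or none. We ask how much coverage this can cost. For independent random vectors with symmetric marginals, we prove that coordinatewise truncation at most doubles the probability that the sum leaves a rectangle. This holds in every dimension, without moment conditions, and for all truncation levels at once. The factor $2$ is sharp. For general contractions we show that the sharp factor in the Gaussian limit has order $\log\log p$, which gives the optimal tail form of the Sudakov--Fernique inequality. For centrally symmetric data, the Lou--Wu half sampling intervals are shown to have asymptotic coverage at least $1-2\alpha$ when $\log p=o(\sqrt n)$. Beyond this range their coverage can tend to zero.
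\end{abstract}

\section{Introduction}
Suppose that the mean $\mu$ of a heavy-tailed distribution on $\R^p$, with covariance matrix $\Sigma$, is to be inferred from a sample $X_1,\ldots,X_n$. With $t_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$ acting on each coordinate, \citet{LW} proposed the simultaneous confidence intervals
\begin{equation}\label{SCI}
\mathcal C(c)=\Big\{\nu\in\R^p:\Big|\sum_{i=1}^nt_\kappa(X_i-\nu)\Big|_\infty\le\sqrt n\,c\Big\}.
\end{equation}
Their cutoff $c$ is either the $1-\alpha$ quantile $c_{1-\alpha}$ of $|Y|_\infty$, where $Y\sim N(0,\Sigma)$, or a half sampling estimate built from differences truncated at the higher level $\sqrt2\kappa$. Both cutoffs involve less truncation than the statistic does. Their theory takes
\begin{equation}\label{tuning}
\kappa\asymp(nM_\theta/\log p)^{1/(2+\theta)},\qquad M_\theta=\max_{j\le p}\E|X_{ij}-\mu_j|^{2+\theta},
\end{equation}
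with $0<\theta\le1$ and $M_\theta^2(\log p)^{4+3\theta}=o(n^\theta)$, so that the effect of truncation on the Gaussian law vanishes. We ask what happens when it does not vanish. Can truncation lower the coverage, and by how much?

One might expect no loss, since $t_\kappa$ shrinks all variances and increments. The classical comparison theorems do not decide the matter. L\'evy's inequality applies when whole vectors are discarded. The coordinatewise contraction principle \citep[Theorem 4.12]{LT} and the Sudakov--Fernique inequality compare expectations, and Slepian's inequality requires equal variances. \citet{CF} conjectured that smaller variances and increments give a Gaussian maximum smaller tails above the median. \citet{F} disproved this by an example in which the tails cross.

In Section \ref{secT} we show that truncation can double the error probability and can do no worse. Thus the worst limiting coverage of nominal $95\%$ intervals is $90\%$, to within $10^{-8}$. We also determine the factor by which the Cohen--Fogarty conjecture fails. It has order $\log\log p$, so the bound for truncation cannot be deduced from the contraction property.

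In Section \ref{secC} we apply the same idea to half sampling, for centrally symmetric data. Existing theory for truncated, trimmed and winsorized means \citep{LW,Re,KP} proceeds by Gaussian approximation. Even for bounded data the optimal error of that approximation is $(\log^3p/n)^{1/2}$, and symmetry does not improve it \citep{CCKK}. We obtain coverage $1-\alpha$ for $\log p=o(n^{\theta/(2+2\theta)})$ and coverage $1-2\alpha$ for $\log p=o(\sqrt n)$. \citet{Su} reaches the first range without symmetry, using enlarged cutoffs. Under symmetry, sign-flip regions around the ordinary sample mean are available in any dimension \citep{ABR,Z}. Our results concern the unmodified Lou--Wu procedure, where the difficulty is that truncation does not commute with differencing.

Throughout, $c$ and $C$ denote positive absolute constants in estimates, and $\bar\Phi$ is the standard normal tail function. Auxiliary results are in the Appendix.

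\section{The truncated sample mean vector and a tail comparison theory}\label{secT}
Write $S=\sum_{i=1}^nX_i$ and $S(\kappa)=\sum_{i=1}^nt_\kappa(X_i)$.

\begin{thm}\label{main}
Let $A\subset\R^p$ be a product of closed, possibly unbounded, intervals.

(i) If $X_1,\ldots,X_n$ are independent and each entry $X_{ij}$ has the law of $-X_{ij}$, then
\begin{equation}\label{levy}
\Prob\big(S(\kappa)\notin A\text{ for some }\kappa>0\big)\le2\,\Prob(S\notin A).
\end{equation}

(ii) Let the $X_i$ be i.i.d.\ with any law, and let $n$ be an independent Poisson variable. Let $\beta_j(\kappa)$ be a median of $S_j-S_j(\kappa)$. For every countable $\mathcal K\subset(0,\infty)$,
\[
\Prob\big(S(\kappa)+\beta(\kappa)\notin A\text{ for some }\kappa\in\mathcal K\big)\le2\,\Prob(S\notin A).
\]
\end{thm}

\begin{proof}
In case (i) put $\beta=0$; by continuity, rational $\kappa$ suffice. By monotone convergence we may restrict $\kappa$ to a finite set in both cases. After appending the coordinates $-X_{ij}$ and deleting unconstrained coordinates, we may take $A=\{x:x_j\le c_j\text{ for all }j\}$. Order the pairs $\lambda=(j,\kappa)$ and set
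\[
V_\lambda=\frac{S_j(\kappa)+\beta_j(\kappa)-c_j}{\kappa},\qquad R_\lambda=S_j-S_j(\kappa).
\]
Let $E_\lambda$ be the event that $V_\lambda>0$ and $\lambda$ is the first maximizer of $V$. These events partition the event to be bounded. On $E_\lambda\cap\{R_\lambda\ge\beta_j(\kappa)\}$ we have $S_j>c_j$. It is therefore enough to prove, for each fixed $\lambda$, that
\begin{equation}\label{half}
\Prob\big(E_\lambda\cap\{R_\lambda\ge\beta_j(\kappa)\}\big)\ge\Prob(E_\lambda)/2.
\end{equation}
The division by $\kappa$ makes every observation contribute a number in $[-1,1]$ to every $V_{\lambda'}$. An observation with $|X_{ij}|>\kappa$ contributes exactly $\pm1$ to $V_\lambda$.

(i) Generate the rows independently as follows. Draw $W_i$ with the law of $|X_{ij}|$, and draw $X_i^\pm$ from the conditional laws of $X_i$ given $X_{ij}=\pm W_i$. Then let an independent fair sign $\xi_i$ select $X_i^+$ or $X_i^-$. The selected row has the law of $X_i$, because $X_{ij}$ is symmetric. Condition on everything except the signs $\xi_i$ with $W_i>\kappa$. Changing one of these from $-1$ to $1$ raises $V_\lambda$ by $2$ and any other $V_{\lambda'}$ by at most $2$. Hence $E_\lambda$ is increasing in these signs. So is the symmetric variable
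\[
R_\lambda=\sum_{i:W_i>\kappa}\xi_i(W_i-\kappa).
\]
Harris' inequality, Lemma \ref{classical}(a), gives (\ref{half}).

(ii) The observations form a Poisson process. Condition on its points with $|x_j|\le\kappa$, which are independent of the other points and of $R_\lambda$. Adding a point with $x_j>\kappa$, or deleting one with $x_j<-\kappa$, raises $V_\lambda$ by $1$ and any other $V_{\lambda'}$ by at most $1$. It also raises $R_\lambda$. Lemma \ref{classical}(b) gives (\ref{half}).
\end{proof}

\begin{rmk}
In (\ref{levy}) the dependence between coordinates is arbitrary, and $X_i$ need not have the law of $-X_i$. Since $A$ is a product, each coordinate may use its own level, chosen after seeing the data. The bound also covers every odd $1$-Lipschitz $\psi$ that is nondecreasing and concave on $[0,\infty)$. Such a $\psi$ is a mixture of the $t_\kappa$, $0\le\kappa\le\infty$, so $|\sum_i\psi(X_i)|_\infty\le\sup_\kappa|S(\kappa)|_\infty$.
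\end{rmk}

Now let $X$ be any centered random vector with covariance matrix $\Sigma$. For a function $\varphi$ acting coordinatewise, let $Y_\varphi\sim N(0,\Cov\varphi(X))$, and write $Y_\kappa$ when $\varphi=t_\kappa$. If $\E t_\kappa(X)=0$, the probability that $\mathcal C(c_{1-\alpha})$ misses the mean tends to $\Prob(|Y_\kappa|_\infty>c_{1-\alpha})$ as $n\to\infty$.

\begin{thm}\label{gauss}
For all $\kappa,t>0$ we have $\Prob(|Y_\kappa|_\infty>t)\le2\,\Prob(|Y|_\infty>t)$. If $\alpha=2\bar\Phi(z)$ with $z>0$, then
\[
2\alpha-4\bar\Phi(3z)\le\sup\Prob(|Y_\kappa|_\infty>c_{1-\alpha})\le2\alpha,
\]
where the supremum is over $p$, $\kappa$ and bounded centrally symmetric $X$ with unit variances.
\end{thm}

\begin{proof}
Apply (\ref{levy}) to independent copies of $\xi X$, with $\xi$ an independent fair sign, and let $n\to\infty$. The central limit theorem gives the first inequality for the Gaussian vector with covariance $\E t_\kappa(X)t_\kappa(X)^\top$. This matrix dominates $\Cov t_\kappa(X)$, so Anderson's inequality gives it for $Y_\kappa$.

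For the lower bound use Lemma \ref{pad} with $\varphi=t_2$. For $R\ge2$, let $|\xi|=R^{2l}$ with probability $R^{-4l}/N$, $1\le l\le N$, and $\xi=0$ otherwise. Put $u_k=2R^{-2k-1}$. Taking any level $z'>z$ in the lemma and letting $t\to\infty$, we get $c_{1-\alpha}\le t$ eventually. So the supremum is at least $\Prob(\max_k|g_k|>z')$.

The variable $t_2(u_k\xi)/u_k$ differs from $\xi\mathbf 1\{|\xi|\le R^{2k}\}$ by at most $|\xi|/R$. As $R\to\infty$, the vector $(g_k)$ therefore converges in law to $(B_{k/N})$, where $B$ is a Brownian motion. Let $N\to\infty$ and $z'\downarrow z$. The reflection principle gives $\Prob(\sup_{s\le1}|B_s|>z)\ge4\bar\Phi(z)-4\bar\Phi(3z)$.
\end{proof}

At $\alpha=0.05$ the gap $4\bar\Phi(3z)$ is below $10^{-8}$. Letting $\alpha\to0$ shows that the constant in (\ref{levy}) is optimal even for a single level $\kappa$ and a cube $A$. For other contractions there is no dimension-free constant.

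\begin{thm}\label{loglog}
(i) Let $Y,Y'$ be centered Gaussian vectors in $\R^p$, $p\ge3$, with $\Var Y_j'\le\Var Y_j$ and $\Var(Y_j'-Y_k')\le\Var(Y_j-Y_k)$ for all $j,k$. Then, for $t>0$,
\[
\Prob\big(\max_jY_j'>t\big)\le C(\log\log p)\,\Prob\big(\max_jY_j>t\big).
\]

(ii) Let $K_p$ be the least constant such that $\Prob(|Y_\varphi|_\infty>t)\le K_p\Prob(|Y|_\infty>t)$ for all $t>0$, all odd $1$-Lipschitz $\varphi$ and all centered square integrable $X$ in $\R^p$. Then $K_p\asymp\log\log p$ as $p\to\infty$. In particular, the order in (i) is optimal.
\end{thm}

\begin{proof}
(i) Adding independent noise to $Y$ and then letting it vanish, we may assume that $Y$ is nondegenerate. Write $\alpha=\Prob(\max_jY_j>t)=\bar\Phi(z)$. We may assume $z\ge1$. Let $r_j$ be the probability that $Y_j'>t$ and $j$ is the first maximizer of $Y'$. For $A\subset A_0:=\{j:r_j>0\}$ put
\[
r(A)=\sum_{j\in A}r_j,\qquad w(A)=\E\max_{j\in A}(Y_j-t)_+,\qquad w(\emptyset)=0.
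\]
We must bound $r(A_0)$.

\emph{Step 1: every $A$ has a subset $B$ with $r(B)\le e^2\alpha$ and $w(A\setminus B)\le w(A)/2$.}
For $x\in\R^A$ define the smooth function $W(x)=\E\max_{j\in A}(Y_j-t-x_j)_+$. Lemma \ref{classical}(c) yields
\begin{equation}\label{SF}
W(x)\ge\E\max_{j\in A}(Y_j'-t-x_j)_+\ge\sum_{j\in A}r_j(-x_j)_+.
\end{equation}
The derivative $q_j(x)=-\partial_jW(x)>0$ is the probability that $Y_j-t-x_j$ is positive and maximal. This event is jointly convex in $(Y,x)$, so $q_j$ is log-concave by Pr\'ekopa's theorem.

Let $x^*$ minimize $W(x)+e^{-2}\sum_jr_jx_j$ over $x\ge0$, and put $\rho=q(x^*)$. Then $\rho_j\le e^{-2}r_j$, with equality on $B=\{j:x_j^*>0\}$. Since $\sum_j\rho_j\le\alpha$, we have $r(B)\le e^2\alpha$. Moreover,
\begin{equation}\label{opt}
w(A\setminus B)\le W(x^*),\qquad W(x^*)+\rho^\top x^*\le W(0)=w(A).
\end{equation}

The matrix $H=\nabla^2W(x^*)$ has nonpositive off-diagonal entries. Its $j$th row sum is positive, being the density of $Y_j-t-x_j^*$ at zero times the conditional probability that the other terms are negative. Thus $H$ is invertible. The solution of $Hv=\rho$ is positive, since at its smallest coordinate $0<\rho_j\le v_j\sum_kH_{jk}$.

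Each concave function $s\mapsto\log q_j(x^*-sv)$ has slope $1$ at $s=0$. Hence $q_j(x^*-sv)\le e^s\rho_j$ for all real $s$, and integration from $-\infty$ gives
\[
W(x^*-sv)\le e^s\rho^\top v.
\]
At $s=2$, (\ref{SF}) and $r_j\ge e^2\rho_j$ give $\rho^\top v\ge2\rho^\top v-\rho^\top x^*$. At $s=0$ we then get $W(x^*)\le\rho^\top v\le\rho^\top x^*$. The claim follows from (\ref{opt}).

\emph{Step 2: $w(A_0)\le t\alpha/z^2$.}
The largest standard deviation $\sigma$ of the $Y_j$ is at most $t/z$. Gaussian isoperimetry gives $\Prob(\max_jY_j>t+u)\le\bar\Phi(z+u/\sigma)$ for $u\ge0$. Now use $\int_z^\infty\bar\Phi\le\bar\Phi(z)/z$.

\emph{Step 3: $r(A)\le\alpha+Cy^2w(A)/t$, where $y=\sqrt{2\log(p/\alpha)}$.}
Let $\sigma_j\le t$ be the standard deviation of $Y_j'$. The indices with $\sigma_j<t/y$ contribute at most $p\bar\Phi(y)\le\alpha$ to $r(A)$. Let $A'$ be the set of the remaining indices in $A$. In the spirit of \citet{Na}, partition $\{\max_{A'}Y_j'>t\}$ by the first maximizer of $(Y_j'-t)/\sigma_j$. Correlations are at most $1$. So, given the residual of $Y'$ after regression on $Y_j'$, the $j$th cell is empty or an upper half-line in $Y_j'$ contained in $(t,\infty)$. The mean of $Y_j'-t$ on this cell is therefore at least
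\[
\E(Y_j'-t\mid Y_j'>t)\ge c\sigma_j^2/t\ge ct/y^2.
\]
Summing over the cells and using (\ref{SF}) at $x=0$ gives $ct\,r(A')/y^2\le w(A)$.

Apply Step 1 successively $k$ times, and then Steps 2 and 3. This gives
\[
r(A_0)\le\alpha\,(e^2k+1+C2^{-k}y^2/z^2).
\]
Since $y^2/z^2\le C\log p$, the choice $k=\lceil\log_2\log p\rceil$ proves (i).

(ii) For the upper bound apply (i) to $(Y,-Y)$ and $(Y_\varphi,-Y_\varphi)$. For the lower bound let $N$ be large, $\bar\Phi(z)=1/N$ and $D=\lceil z^2\rceil$. Take independent fair signs $s_1,s_2,\ldots$. For $x\ge0$ let $|\varphi(x)|$ be the distance from $x$ to $\{0,2^D,2^{2D},\ldots\}$. Give $\varphi$ the sign $+1$ on $[0,2^D]$ and $s_b$ on $[2^{bD},2^{(b+1)D}]$, $b\ge1$. Its odd extension is $1$-Lipschitz, and
\[
h_l:=\varphi(2^l)/2^l=s_b(1-2^{-i})\qquad\text{for }l=bD+i,\ b\ge1,\ 0\le i<D.
\]
In Lemma \ref{pad} take $u_k=2^{-k}$. Let $|\xi|=2^l$ with probability $4^{-l}/K$, $1\le l\le K$, and $\xi=0$ otherwise. By the law of large numbers, for almost every sign sequence, as $K\to\infty$,
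\[
\Cov(g_k,g_{k+d})=\frac1K\sum_{l=1}^Kh_{l-k}h_{l-k-d}\to\Gamma(d)=\frac1D\sum_{0\le i<D-d}(1-2^{-i})(1-2^{-i-d}).
\]
Fix such a sequence. We have $\Gamma(0)\ge1-4/D$ and $0\le\Gamma(d)\le(1-d/D)_+$.

In the limiting Gaussian vector, $c/N\le\Prob(g_k>z)\le1/N$, and coordinates at distance at least $D$ are independent. For $0<d<D$, since $e^{x^2/2}\bar\Phi(x)$ decreases,
\[
\Prob(g_k>z,\ g_{k+d}>z)\le\bar\Phi\big(z/\sqrt{1-d/(2D)}\big)\le e^{-d/8}/N.
\]
The number of $k\le N$ with $g_k>z$ thus has mean at least $c$ and second moment at most $C$. So $\Prob(\max_kg_k>z)\ge c$ in the limit, and also for large finite $K$.

Use Lemma \ref{pad} with $t=8^N$, so that $\delta=2^{1-N/2}$, at the level $z-\delta$. It gives $\Prob(|Y_\varphi|_\infty>t)\ge c$ and $\Prob(|Y|_\infty>t)\le C/N$, with $\log\log p\le CN$. As $K_p$ is nondecreasing in $p$, the lower bound follows.
\end{proof}

\section{Coverage of Simultaneous Confidence Intervals}\label{secC}
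Let $n=2m$, $p\ge2$ and $\tau=\sqrt2\kappa$. For a permutation $\pi$ of $[n]=\{1,\ldots,n\}$, the half sampling statistic of \citet{LW} is formed from the vectors $t_\kappa((X_{\pi(i)}-X_{\pi(m+i)})/\sqrt2)$. (Their displayed average omits $t_\kappa$, which their argument uses.) On the scale of (\ref{SCI}), the observed and resampled statistics are
\[
T=\Big|\sum_{i=1}^nt_\kappa(X_i-\mu)\Big|_\infty,\qquad T_\pi=\Big|\sum_{i=1}^mt_\tau(X_{\pi(i)}-X_{\pi(m+i)})\Big|_\infty.
\]
Draw $J$ independent uniform permutations. Let $\sqrt n\hat q$ be the least $t$ such that at least $(1-\alpha)J$ of them satisfy $T_\pi\le t$. Put $\alpha_J=(\lfloor\alpha J\rfloor+1)/(J+1)$, which tends to $\alpha$ as $J\to\infty$, and
\[
\gamma=\tau-\kappa,\qquad\bar k=\max_{j\le p}\sum_{i=1}^n\Prob(|X_{ij}-\mu_j|>\gamma).
\]
Under (\ref{tuning}), Markov's inequality gives $\bar k=O(\log p)$, however large $M_\theta$ is. The remainder in (\ref{cover}) below then vanishes whenever $\log p=o(\sqrt n)$.

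\begin{thm}\label{hs}
Let $X_1,\ldots,X_n$ be independent, with $X_i-\mu$ distributed as $\mu-X_i$.

(i) For all $\kappa>0$, $J\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{cover}
\Prob(\mu\notin\mathcal C(\hat q))\le2\alpha_J+C\,\frac{\bar k+\log(np)}{\sqrt n}.
\end{equation}

(ii) Suppose also that the $X_i$ are i.i.d., that their coordinate variances are bounded away from zero, and that $M_\theta=O(1)$ for a fixed $\theta>0$. If (\ref{tuning}) holds and $(\log p)^{2+2\theta}=o(n^\theta)$, then $\Prob(\mu\notin\mathcal C(\hat q))\le\alpha_J+o(1)$.
\end{thm}

\begin{proof}
We may take $n\ge8$. Write $X_i-\mu=\zeta_ia_i$, with fair signs $\zeta_i$ independent of each other and of $a=(a_i)$. We condition on $a$ until Step 3. Append the columns $-a_{ij}$, so that $T=\max_{j\le2p}L_j$, where $L_j=\sum_i\zeta_it_\kappa(a_{ij})$. Let $\M$ be an independent uniform perfect matching of $[n]$, and define
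\begin{equation}\label{U}
U_j(\M,\zeta)=\sum_{\{i,l\}\in\M}t_\tau(\zeta_ia_{ij}+\zeta_la_{lj}),\qquad G(t)=\Prob\big(\max_jU_j\ge t\big).
\end{equation}
Let $B_j=\{i:|a_{ij}|>\gamma\}$, $k=\max_j|B_j|$ and $\Delta=k^2/n+\sqrt{k\log(2p+1)/n}$.

\emph{Step 1: comparison of the two truncations.} We show that for all real $t$ and $s>0$,
\begin{equation}\label{comp}
\Prob(T\ge t)\le2G(t)+2\Delta,\qquad\Prob(T\ge t+s)\le G(t)+\Delta+k\kappa^2/s^2.
\end{equation}
We may assume $k\le n/2$, as otherwise $\Delta\ge1$. For $s\ge0$ let $E_j$ be the event that $L_j\ge t+s$ and $j$ is the first maximizer. Fix $j$ with $\Prob(E_j)>0$ and put $Q=\Prob(\cdot\mid E_j)$. Let $I=\{i:|a_{ij}|>\kappa\}\subset B_j$ and $\xi_i=\zeta_i\operatorname{sign}(a_{ij})$ for $i\in I$. As in Theorem \ref{main}, $E_j$ is increasing in these $\xi_i$.

Call $\M$ good if none of its pairs lies inside $B_j$. This fails with probability at most $\binom k2/(n-1)\le k^2/n$. In a good matching, a pair that avoids $I$ is unaffected by either truncation in column $j$, since $\kappa+\gamma=\tau$. If $i'$ denotes the partner of $i$, it follows that
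\[
R:=U_j-L_j=\sum_{i\in I}\xi_iw_i,\qquad w_i=\min\big(|a_{ij}|-\kappa,\ \gamma-\xi_i\zeta_{i'}a_{i'j}\big)\in[0,\kappa].
\]
Define $\tilde R$ by replacing the $\zeta_{i'}$ in this formula by fresh fair signs $\tilde\zeta_{i'}$. The products $\xi_i\tilde\zeta_{i'}$ are independent of $\zeta$. Condition on them, on $\M$ and on the signs outside $I$. The weights are then fixed, and Harris' and Chebyshev's inequalities give
\begin{equation}\label{h}
Q(\tilde R\ge-s\mid\M)\ge h:=\begin{cases}1/2,&s=0,\\1-k\kappa^2/s^2,&s>0.\end{cases}
\end{equation}

We return to $R$ by an entropy argument of Shearer's type. With $H$ denoting entropy under $Q$, put
\[
d_l=\log2-H(\zeta_l\mid\zeta_I,\zeta_1,\ldots,\zeta_{l-1})\ge0,\qquad l\notin I.
\]
The chain rule gives $\sum_ld_l\le n\log2-H(\zeta)=\log(1/\Prob(E_j))$. Fix a good $\M$ and let $D=\{i':i\in I\}$. Under $Q$, the Kullback--Leibler divergence of $(\zeta_I,\zeta_D)$ from $(\zeta_I,\tilde\zeta_D)$ is
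\[
|D|\log2-H(\zeta_D\mid\zeta_I)\le\sum_{l\in D}d_l,
\]
because conditioning reduces entropy. Given that $\M$ is good, each $l\notin B_j$ lies in $D$ with probability $|I|/(n-|B_j|)\le2k/n$. Hence (\ref{h}) and the inequalities of Pinsker and Jensen give
\[
Q(U_j\ge t)\ge h-k^2/n-\sqrt{(k/n)\log(1/\Prob(E_j))}.
\]
Multiply by $\Prob(E_j)$ and sum over $j$. Since $\sum_j\Prob(E_j)\log(1/\Prob(E_j))\le\log(2p+1)$, we obtain $G(t)\ge h\Prob(T\ge t+s)-\Delta$. This proves (\ref{comp}).

\emph{Step 2: the resampled quantile.} Suppose that $\Prob(T\ge t)\le KG(t)+\delta$ for all $t$, with $K\in\{1,2\}$. We claim that
\begin{equation}\label{quant}
\Prob(T>\sqrt n\hat q)\le K\alpha_J+\delta+C\log(np)/\sqrt n.
\end{equation}
Let $\hat G(t)=\Prob(T_\pi\ge t\mid\zeta)$, let $\epsilon$ be as in Lemma \ref{mix}, and fix $u\in[0,1]$. Among the finitely many values of $T$, let $t_1$ be the smallest with $G(t_1)\le u+\epsilon$, and $t_0$ the largest with $G(t_0)>u+\epsilon$. If $\hat G(T)\le u$, then $T\ge t_1$ or $\hat G(t_0)\le u$; an alternative is omitted if its threshold does not exist. By Lemma \ref{mix},
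\[
\Prob(\hat G(T)\le u)\le K(u+\epsilon)+\delta+C/n.
\]
Now $T>\sqrt n\hat q$ means that at most $\lfloor\alpha J\rfloor$ of the resampled values are at least $T$. Its probability equals $\Prob(\hat G(T)\le\Theta)$, where $\Theta$ is the $(\lfloor\alpha J\rfloor+1)$th smallest of $J$ uniform variables on $[0,1]$, independent of each other and of the data. Since $\E\Theta=\alpha_J$, (\ref{quant}) follows.

\emph{Step 3: averaging over $a$.} We have $\E e^{|B_j|}\le e^{2\bar k}$, so $\E k\le2\bar k+\log p$. Also $\Delta\wedge1\le C(k+\log p)/\sqrt n$. Part (i) follows from (\ref{quant}) and the first bound in (\ref{comp}).

In (ii) the assumptions give $\kappa\to\infty$ and $\kappa\log p=o(\sqrt n)$. The sums $v_j=\sum_it_\kappa(a_{ij})^2$ have means of order $n$. By Chernoff's bound they all lie within a factor $2$ of their means with probability tending to one, since $n/\kappa^2\gg\log p$. On that event $\E(T\mid a)=O(\sqrt{n\log p})$. Choose $s$ with $\kappa\sqrt{\log p}\ll s\ll\sqrt{n/\log p}$. Lemma \ref{anti} and the second bound in (\ref{comp}) verify the hypothesis of Step 2 with $K=1$ and
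\[
\delta=\Delta+k\kappa^2/s^2+O\big(s\sqrt{(\log p)/n}\big).
\]
As $\E k=O(\log p)$, we have $\delta\to0$ in probability. This proves (ii).
\end{proof}

\begin{rmk}
With bounded third moments, (ii) gives nominal coverage for $\log p=o(n^{1/4})$, while the Gaussian approximation of \citet{LW}, which does not assume symmetry, needs $\log p=o(n^{1/7})$. We do not know whether the constant $2$ is optimal in (\ref{cover}). The next result shows that the range $\log p=o(\sqrt n)$ is optimal under (\ref{tuning}). Its example has unit variances but unbounded $M_\theta$ for $\theta>0$.
\end{rmk}

\begin{prop}
Suppose that $\sqrt n\ll\log p\ll n$. There are i.i.d.\ symmetric entries $X_{ij}$ with unit variance, and a level $\kappa$ satisfying (\ref{tuning}) for every $\theta\ge0$, such that $\Prob(\mu\in\mathcal C(\hat q))\to0$ for every fixed $\alpha\in(0,1)$ and any $J$.
\end{prop}

\begin{proof}
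Put $L=\log p$, $\epsilon=L/n$, $\omega=L^2/n\to\infty$ and $\kappa=\epsilon^{-1/2}$. Let $X_{ij}=\pm\kappa$ with probability $\epsilon/2$ each, and $X_{ij}=0$ otherwise. Then $nM_\theta/L=\kappa^{2+\theta}$.

Let $\kappa Z$ and $\kappa Z^*$ be the first coordinates of the sums in $T$ and $T_\pi$. Let $\Lambda$ and $\Lambda^*$ be the cumulant generating functions of $Z$ and $Z^*$. With $f(s)=1+\epsilon(\cosh s-1)$, we have $\Lambda=n\log f$ and, for $s\in[1,2]$,
\[
\Lambda^*(s)=m\log\Big\{f(s)^2-\frac{\epsilon^2}2\big(\cosh(2s)-\cosh(\sqrt2s)\big)\Big\}\le\Lambda(s)-c\omega.
\]
Further, $(s\Lambda'(s)-\Lambda(s))/L\to s\sinh s-\cosh s+1$. This limit is below $1$ at $s=1$ and above $1$ at $s=2$. We can therefore choose $s\in[1,2]$ so that $t=\Lambda'(s)$ satisfies $e^{\Lambda(s)-st}/\sqrt L=\omega/p$.

Under exponential tilting by $s$, both $Z$ and $Z^*$ are sums of independent bounded terms with total variance of order $L$, and $Z$ has mean $t$. By the Berry--Esseen theorem, the tilted law of $Z$ gives $(t,t+C]$ mass at least $1/\sqrt L$ for a large constant $C$. Likewise the tilted law of $Z^*$ gives every unit interval mass at most $C/\sqrt L$. Undoing the tilt yields
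\[
\Prob(Z>t)\ge c\omega/p,\qquad\Prob(Z^*>t)\le C\omega e^{-c\omega}/p.
\]
The coordinates are independent, so $\Prob(T>\kappa t)\to1$. Markov's inequality and a union bound give $\Prob(\sqrt n\hat q>\kappa t)\le\Prob(T_\pi>\kappa t)/\alpha\to0$.
\end{proof}

\section{Appendix}
Parts (a), (b) and (c) of the first lemma are taken from \citet{Ha}, \citet[Theorem 20.4]{LP} and \citet{Vi}, respectively.

\begin{lem}\label{classical}
(a) Two increasing events determined by independent signs are nonnegatively correlated.

(b) Let $B$ be a measurable subset of the state space of a Poisson process. Two events that are both increasing in the points in $B$ and decreasing in the points outside $B$ are nonnegatively correlated.

(c) Under the hypotheses on variances and increments in Theorem \ref{loglog}(i), $\E\max_j(Y_j'-x_j)_+\le\E\max_j(Y_j-x_j)_+$ for every vector $x$.
\end{lem}

The next lemma turns examples with several scales into examples with unit variances and one threshold.

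\begin{lem}\label{pad}
Let $\varphi$ be odd and continuous, with $\varphi(x)=x$ on $[-2,2]$. Let $\xi$ be bounded and symmetric, with $\E\xi^2=1$ and $\Prob(\xi=0)\ge1/2$. For $u_1,\ldots,u_N\in(0,1/2]$, let $(g_k)$ be centered Gaussian with the covariance of $(\varphi(u_k\xi)/u_k)$. Let $z>0$ and $t\ge C\vee2z$. There is a bounded centrally symmetric $X$ with unit variances and dimension $p\le2Ne^{t^2}$ such that
\[
\Prob(|Y|_\infty>t)\le2\bar\Phi(z-\delta)+\epsilon,\qquad\Prob(|Y_\varphi|_\infty>t)\ge\Prob\big(\max_k|g_k|>z+\delta\big)-\epsilon,
\]
where $\delta=2/(\sqrt t\min_ku_k)$ and $\epsilon=4Ne^{-\sqrt{t/2}}$.
\end{lem}

\begin{proof}
Put $s_k=\sqrt{1-u_k^2}$, $y_k=(t-u_kz)/s_k\ge t/2$ and $p_k=\lceil e^{y_k^2/2}\rceil$. With independent fair signs $e_{kr}$, define
\[
X_{kr}=u_k\xi+s_ke_{kr}\mathbf 1\{\xi=0\}/\sqrt{\Prob(\xi=0)},\qquad k\le N,\ r\le p_k.
\]
The two terms have disjoint supports, and $\varphi$ fixes the second. Hence $Y$ and $Y_\varphi$ have coordinates $u_kg+s_kg_{kr}$ and $u_kg_k+s_kg_{kr}$, where $g$ and the $g_{kr}$ are independent standard normals, independent of $(g_k)$. The normal tail bounds give $\Prob(|\max_rg_{kr}-y_k|>y_k^{-1/2})\le2e^{-\sqrt{y_k}}$, and the same holds for $-g_{kr}$. Outside an event of probability $\epsilon$, the norms $|Y|_\infty$ and $|Y_\varphi|_\infty$ are therefore within $2/\sqrt t$ of $t+\max_ku_k(|g|-z)$ and $t+\max_ku_k(|g_k|-z)$, respectively.
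\end{proof}

The last two lemmas use the notation of the proof of Theorem \ref{hs}, with $a$ fixed. We write $\zeta^{(i)}$ for $\zeta$ with its $i$th sign reversed.

\begin{lem}\label{mix}
For each $t$, $\Prob(|\hat G(t)-G(t)|>\epsilon)\le C/n$, where $\epsilon=C\log(np)/\sqrt n$.
\end{lem}

\begin{proof}
Expand $f_\M(\zeta)=\mathbf 1\{\max_jU_j(\M,\zeta)\ge t\}$ as $\sum_{F\subset[n]}\hat f_\M(F)\zeta^F$, where $\zeta^F=\prod_{i\in F}\zeta_i$. A uniform permutation yields a uniform matching and reverses one uniformly chosen sign in each pair, independently over pairs. Thus $\hat G(t)=\sum_Fb_F\zeta^F$, where $b_F=0$ for odd $|F|$ and, for $|F|=2r$,
\[
b_F=(-1)^r\,\E\big[\hat f_\M(F)\mathbf 1\{F\text{ is a union of pairs of }\M\}\big].
\]
In particular $b_\emptyset=G(t)$. The last indicator has mean $\binom mr/\binom n{2r}$. This is $1/(n-1)$ for $r\in\{1,m-1\}$ and at most $C/n^2$ for $2\le r\le m-2$. By Cauchy--Schwarz and Parseval,
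\[
\hat G(t)-G(t)=b_{[n]}\zeta^{[n]}+Q_1+\zeta^{[n]}Q_2+Q_3,
\]
where $Q_1,Q_2$ are quadratic with second moments at most $1/(n-1)$, and $\E Q_3^2\le C/n^2$. Use Bonami's inequality $\|Q_i\|_q\le(q-1)\|Q_i\|_2$ for $i=1,2$ with $q=\log n$, and Chebyshev's inequality for $Q_3$. They give $|Q_1|+|Q_2|+|Q_3|\le C(\log n)/\sqrt n$ with probability at least $1-C/n$.

We bound $b_{[n]}$ by the average sensitivity argument of \citet{Ka}. Fix $\M$. Each $U_j$ is increasing in the variables $\sigma_{ij}\zeta_i$, for suitable signs $\sigma_{ij}$. Let $\ell(\zeta)$ be the first $j$ with $U_j\ge t$, and put $\phi_i(\zeta)=\sigma_{i\ell(\zeta)}\zeta_i$. If there is no such $j$, put $\ell=\infty$ and $\phi_i=0$. When $\ell(\zeta)=\ell(\zeta^{(i)})$, the two values of $\phi_i$ cancel. Otherwise $\phi_i=1$ at the point with the smaller $\ell$. Hence $|f_\M(\zeta)-f_\M(\zeta^{(i)})|\le\phi_i(\zeta)+\phi_i(\zeta^{(i)})$, and
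\[
|\hat f_\M([n])|\le\frac1{2n}\sum_i\E|f_\M(\zeta)-f_\M(\zeta^{(i)})|\le\frac1n\E\max_j\Big|\sum_i\sigma_{ij}\zeta_i\Big|\le\sqrt{\frac{2\log(4p)}n}.\qedhere
\]
\end{proof}

The following is a Littlewood--Offord bound for polytopes, of the kind proved by \citet{OST}.

\begin{lem}\label{anti}
Let $v=\min_j\sum_it_\kappa(a_{ij})^2>0$. For all $t$ and $s\ge\kappa$, we have $\Prob(t\le T<t+s)\le15s\,\E T/v$.
\end{lem}

\begin{proof}
Let $h(u)=(u-t+2s)_+\wedge5s$. Let $x_i=\zeta_it_\kappa(a_{i\ell})$, where $\ell$ is the first maximizer of $L_j$, so that $\sum_ix_i=T$. Use primes for values at $\zeta^{(i)}$ and put $d=(T-T')/2\in[-\kappa,\kappa]$. Maximality gives $x_i\ge d$ and $x_i'\ge-d$, whence
\[
x_ih(T)+x_i'h(T')\ge(x_i-d)h(T)+d\,(h(T)-h(T'))\ge0.
\]
If $t\le T<t+s$, then $h(T)\ge2s\ge x_i-d$ and $h(T)-h(T')=2d$. The middle expression is then at least $(x_i-d)^2+2d^2\ge2x_i^2/3$. Summing over $i$ and taking expectations,
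\[
\tfrac23\,v\,\Prob(t\le T<t+s)\le2\,\E[Th(T)]\le10s\,\E T.\qedhere
\]
\end{proof}

\end{document}
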